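# CAPACITY CONSTRAINED ENTROPIC OPTIMAL TRANSPORT, WAVELET CLIPPING AND LINEAR COMPLEXITY AT VANISHING TEMPERATURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider Entropic Optimal Transport between two positive densities on the $d$-dimensional torus, discretized on $N$ grid points, at a temperature proportional to the squared mesh size. For smooth densities, the out-summation method of [Benamou and Martinet, 2020] costs $\mathcal O(N^{1+2/d}\log^{1+d/2}N)$ operations. We show that the discrete problem can be solved to any fixed accuracy in $\mathcal O(N)$ operations and memory, which is optimal. This holds in every dimension, for densities that are only Hölder continuous, with or without the minimum capacity constraint. The algorithm is deterministic and needs a bounded number of out-summed sweeps per digit of accuracy. The proof rests on a second order regularity estimate for the discrete potential, valid down to the mesh size. It places the solution in a box of wavelet coefficients on which the dual problem is uniformly well conditioned.

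**CONTENTS**

1. Introduction
2. Regularity of the discrete potential
3. Out-summation for regular potentials
4. A continuation method with linear complexity
5. Conclusion

## 1. INTRODUCTION

Entropic regularization and the Sinkhorn algorithm [Cuturi, 2013] are a standard way to compute Optimal Transport. The regularization blurs the plan over a distance $\sqrt\varepsilon$. To use the full resolution of a grid of step $h$, one therefore takes $\varepsilon$ of order $h^2$. Two costs then appear: the kernel has $N^2$ entries, and the number of iterations grows like $1/\varepsilon$.

[Benamou and Martinet, 2020] reduce the first cost by imposing a lower bound on the plan and summing the saturated entries in closed form. Their stated aim is to approach the complexity $\mathcal O(N)$, but the second cost remains in their estimate. This paper removes it, together with all logarithmic factors in $N$.

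### 1.1. Optimal Transportation on the torus.

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the cost $c(x,y)=\frac12\operatorname{dist}(x,y)^2$. Functions on the torus are identified with periodic functions. The probability densities $\mu,\nu$ satisfy

$$\|\log\mu\|_{C^{0,\alpha}}\le\Lambda,\qquad\|\log\nu\|_{C^{0,\alpha}}\le\Lambda\tag{1.1}$$

for some $\alpha\in(0,1)$ and $\Lambda\ge\sqrt d$.

**Theorem 1** (Regularity, [Caffarelli, 1990], [Cordero-Erausquin, 1999]). *The Kantorovich potentials $(f_0,g_0)$ of $(\mu,\nu)$ are unique up to a constant. The function $\psi_0(y)=|y|^2/2-g_0(y)$ is convex, $\nabla\psi_0$ sends $\nu$ to $\mu$, and $\det D^2\psi_0=\nu/(\mu\circ\nabla\psi_0)$. There are $\beta\in(0,1)$ and $K_0$, depending only on $(d,\alpha,\Lambda)$, such that*

$$K_0^{-1}\mathrm{Id}\le D^2\psi_0\le K_0\,\mathrm{Id},\qquad\|D^2\psi_0\|_{C^{0,\beta}}\le K_0.$$

We write $T=(\nabla\psi_0)^{-1}$ for the optimal map, $\gamma_0=(\mathrm{id},T)_\#\mu$ for the optimal plan, and $D_0=c-f_0\oplus g_0$.

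More generally, let $\bar g$ be periodic and $C^2$, with $K^{-1}\mathrm{Id}\le\mathrm{Id}-D^2\bar g\le K\,\mathrm{Id}$. Then $y\mapsto y-\nabla\bar g(y)$ is a $K$-bi-Lipschitz bijection of the torus, and its inverse $\bar T$ satisfies

$$\frac{\operatorname{dist}(y,\bar Tx)^2}{2K}\le c(x,y)-\bar g(y)-\min_{\mathbb T^d}\big(c(x,\cdot)-\bar g\big)\le\frac K2\operatorname{dist}(y,\bar Tx)^2.\tag{1.2}$$

To see this, expand $y\mapsto|x-y|^2/2-\bar g(y)$ at its minimum on $\mathbb R^d$, then minimize over the integer translates of $y$. In particular, $D_0(x,y)$ is comparable to $\operatorname{dist}(y,Tx)^2$.

### 1.2. Capacity constrained Entropic Optimal Transport.

Let $h=2^{-J}$, $N=h^{-d}$ and $X_N=h\mathbb Z^d/\mathbb Z^d$. The input consists of two probability measures on $X_N$ such that

$$e^{-\Lambda}\le N\mu_N(x),\,N\nu_N(y)\le e^\Lambda,\qquad W_\infty(\mu_N,\mu),\,W_\infty(\nu_N,\nu)\le\Lambda h.\tag{1.3}$$

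The temperature is

$$\varepsilon=\kappa h^2,\qquad\kappa>0\text{ fixed and arbitrary.}\tag{1.4}$$

The experiments of [Benamou and Martinet, 2020] use $\kappa=4$. Unless stated otherwise, constants depend only on $(d,\alpha,\Lambda,\kappa)$, and $C$ may change from line to line.

**Remark 1** (Discretization). Cell masses satisfy (1.3). Normalized point values satisfy it once $\mu,\nu$ are replaced by their normalized multilinear interpolants, which obey (1.1) with a larger $\Lambda$. For Lipschitz densities this replacement is unnecessary: the interpolants are then $\mathcal O(h)$-close to $\mu,\nu$ uniformly, hence also in $W_\infty$ by Moser's flow.

For $0\le\lambda<1$, the problem is

$$\min\big\{\langle c,\gamma\rangle+\varepsilon\,\mathrm{KL}(\gamma\,|\,\mu_N\otimes\nu_N)\ :\ \gamma\in\Pi(\mu_N,\nu_N),\ \gamma\ge\lambda\,\mu_N\otimes\nu_N\big\},\tag{1.5}$$

where $\Pi$ denotes the set of couplings. The case $\lambda=0$ is ordinary Entropic Optimal Transport. By the optimality conditions, the solution has a density of the form $\max(\lambda,e^{(f\oplus g-c)/\varepsilon})$. After a constant is added to $f$, it reads

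$$\gamma^\star=\lambda\,\mu_N\otimes\nu_N+(1-\lambda)\pi^\star,$$

where $\pi^\star\in\Pi(\mu_N,\nu_N)$ is given by

$$\pi^\star=N\big(e^{(f^\star\oplus g^\star-c)/\varepsilon}-\theta\big)_+\,\mu_N\otimes\nu_N,\qquad\theta:=\frac{\lambda}{(1-\lambda)N}.\tag{1.6}$$

The support $S$ of $\pi^\star$ is the *non-saturated domain*, and $S^x=\{y:(x,y)\in S\}$. Potentials are measured in the discrete $H^1$ seminorm

$$\|v\|^2=h^{d-2}\sum_{y\in X_N}\sum_{i=1}^d\big(v(y+he_i)-v(y)\big)^2.$$

### 1.3. ε-scaling, out-summation and other fast methods.

Coarse-to-fine methods with sparse kernels were developed in [Oberman and Ruan, 2015] and [Schmitzer, 2016]. The analysis of [Benamou and Martinet, 2020] builds on the convergence theorem of [Berman, 2017] and takes $\lambda=\varepsilon^b$ with $b>1$. It gives weak convergence to $\gamma_0$ and localizes the non-saturated domain (their Lemma 7, Proposition 8 and Lemma 9). For $C^\infty$ densities and the scaling (1.4), the stated memory is $\mathcal O(N\log^{d/2}N)$ and the stated cost is $\mathcal O(N^{1+2/d}\log^{1+d/2}N)$ (their Remark 13). For $C^{2,\alpha}$ densities they need the much finer grid $N=\varepsilon^{-d}$.

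Among general algorithms, that of [Altschuler et al., 2018] is near-linear for a fixed additive error on the cost, but not for an error of order $h^2$. The flow algorithm of [Chen et al., 2022] solves linear and entropic transport problems on a given graph with $m$ edges in time $m^{1+o(1)}$. The back-and-forth method [Jacobs and Léger, 2020] is an $H^1$ gradient ascent that costs $\mathcal O(N\log N)$ per iteration. The dual problem is known to be well conditioned in $H^1$ among uniformly convex potentials with bounded Hessian; see also [Hütter and Rigollet, 2021], where wavelets are used. The difficulty is to keep both the discrete solution and the iterates in such a class.

Regularity estimates that are uniform in the regularization were proved in [Gvalani and Koch, 2026]. Sharp bounds on sparse supports followed in [González-Sanz et al., 2026] and [González-Sanz and Nutz, 2026]. These works treat marginals with densities and do not give complexity bounds. We know of no earlier $\mathcal O(N)$ bound for (1.5) under (1.4), even for $\lambda=0$.

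### 1.4. Contribution and strategy.

Arithmetic operations, comparisons, exponentials and logarithms are counted at unit cost.

**Theorem 2** (Linear complexity). *Assume (1.1), (1.3) and (1.4). There are constants $\theta_0\in(0,\frac12]$, $N_0$ and $C$ such that the following holds for $N\ge N_0$, $0\le\theta\le\theta_0$ and $0<\delta\le\frac12$. Set $L=\log(1/\max(\theta,\delta))$.*

*(i) The deterministic algorithm of Section 4 uses at most*

$$C\,N\,L^{d/2}\log(1/\delta)\ \text{ operations and }\ C\,N\,L^{d/2}\ \text{ memory.}$$

*It returns a potential $g$ and a sparse plan $\pi$, with first marginal $\mu_N$, such that*

$$\|\pi-\pi^\star\|_1\le\delta,\qquad\|g-g^\star\|\le\delta h.$$

*(ii) $W_2(\pi,\gamma_0)+W_2(\pi^\star,\gamma_0)\le Ch$.*

*(iii) If $\theta>0$, each section $S^x$ lies between two concentric balls of $X_N$, of radii $C^{-1}h\sqrt{\log(1/\theta)}$ and $Ch\sqrt{\log(1/\theta)}$.*

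The condition $\theta\le\theta_0$ allows every $\lambda$ from $0$ to $1-1/(\theta_0N)$. For fixed $\delta$ the cost is $\mathcal O(N)$, uniformly in $\lambda$. This is optimal, since the output has at least $N$ nonzero entries. For $\theta=\theta_0$, each further digit also costs $\mathcal O(N)$. By (iii), the count $N\log^{d/2}N$ of Benamou and Martinet is sharp for their choice of $\lambda$. The logarithm disappears when $\lambda$ tends to $1$ at rate $1/N$.

The unregularized problem can be solved below the scale of the discretization at the same cost. Write $g^c(x)=\min_{y\in X_N}(c(x,y)-g(y))$.

**Corollary 3** (Zero temperature). *Assume (1.1) and (1.3), and let $\eta>0$. For $N$ large enough, $C(d,\alpha,\Lambda,\eta)\,N$ operations suffice to compute $g$ and $g^c$ with*

$$0\le\min_{\gamma\in\Pi(\mu_N,\nu_N)}\langle c,\gamma\rangle-\langle g^c,\mu_N\rangle-\langle g,\nu_N\rangle\le\eta h^2.$$

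Section 2 shows that $g^\star$ is close to a quadratic polynomial at every scale above $h$, with errors that are summable over the scales. Section 3 shows that, for potentials within $\mathcal O(h^2)$ of a function as in (1.2), the out-summed sweep is cheap and well conditioned. Section 4 builds a box of wavelet coefficients that contains $g^\star$ and contains only such potentials. Projection on this box is a coordinatewise clipping, so no regularity theory is needed for the iterates.

Several ingredients are borrowed. The iteration over scales follows [Goldman and Otto, 2020], [Goldman et al., 2021] and [Gvalani and Koch, 2026]. A weak equation with quadratic remainder, close to (2.3), is used in [González-Sanz and Nutz, 2026]. Minty's parametrization was applied to entropic plans in [Carlier et al., 2023]. Diagonal wavelet preconditioning is due to [Jaffard, 1992] and [Dahmen and Kunoth, 1992], and the passage between levels is the nested iteration of multigrid methods.

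## 2. REGULARITY OF THE DISCRETE POTENTIAL

In this section $0\le\theta\le1$, and no constant depends on $\theta$.

### 2.1. Canonical extension and Gaussian bound.

Extend $g^\star$ to all $y\in\mathbb T^d$ through the marginal equation

$$\sum_{x\in X_N}N\mu_N(x)\big(e^{(f^\star(x)+g^\star(y)-c(x,y))/\varepsilon}-\theta\big)_+=1,\tag{2.1}$$

and set $\psi(y)=|y|^2/2-g^\star(y)$ on $\mathbb R^d$.

This function is convex. Indeed, $y\mapsto|y|^2/2-c(x,y)$ is a maximum of affine functions. If $g^\star(y)$ is replaced by $|y|^2/2-t$, the left side of (2.1) becomes a convex function of $(y,t)$. Its sublevel set at height $1$ is the epigraph of $\psi$.

Let $\hat f(x)=\min_{\mathbb T^d}(c(x,\cdot)-g^\star)$, let $\psi^*$ be the Legendre transform of $\psi$, and put

$$D(x,y)=\psi^*(x)+\psi(y)-x\cdot y=\tfrac12|x-y|^2-\hat f(x)-g^\star(y)\ge0.$$

We lift $\pi^\star$ to $h\mathbb Z^d\times h\mathbb Z^d$ as follows. For each pair, choose representatives at minimal distance, and put its mass on all their simultaneous integer translates. The marginals of the lift are the periodic extensions of $\mu_N$ and $\nu_N$.

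Each exponential in (2.1) is at most $1+e^\Lambda$. Hence $f^\star\le\hat f+C\varepsilon$, and

$$\pi^\star(x,y)\le Ch^de^{-D(x,y)/\varepsilon}.\tag{2.2}$$

**Lemma 4** (Uniform convergence). *As $h\to0$, $\sup\{|x-\nabla\psi_0(y)|:y\in\mathbb R^d,\ x\in\partial\psi(y)\}$ tends to $0$, uniformly in $\theta$ and in the data satisfying (1.1) and (1.3).*

*Proof.* Take any sequence of such problems with $h\to0$, and normalize $g^\star(0)=g_0(0)=0$. Convexity of $\psi$ and periodicity of $g^\star$ make the functions $g^\star$ equi-Lipschitz. Along a subsequence, $\mu,\nu,g^\star,\hat f$ converge uniformly, $g_0$ converges in $C^2$, and $\pi^\star$ converges weakly on the torus.

By (2.2), the set $\{c-\hat f\oplus g^\star>h\}$ has mass at most $Ch^{-d}e^{-1/(\kappa h)}$. The limit plan is therefore concentrated on the contact set of the limit potentials. So the limit of $g^\star$ is a Kantorovich potential for the limit densities. The same is true of the limit of $g_0$, and the two coincide by uniqueness. Finally, when convex functions converge to a $C^1$ function, their subdifferentials converge locally uniformly. □

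### 2.2. Improvement of flatness.

We use the theorem of Jörgens, Calabi and Pogorelov in its form for Alexandrov solutions (see [Figalli, 2017]): *a convex function $\psi:\mathbb R^d\to\mathbb R$ with $|\partial\psi(U)|=|U|$ for all Borel sets $U$ is a quadratic polynomial.* Set $m=2d+6$.

**Lemma 5** (One step). *There are $\rho\in(0,\frac1{16})$, $E_0\in(0,\frac18)$ and $C$, depending only on $d$, with the following property. Let $0<E\le E_0$, let $\psi:\mathbb R^d\to\mathbb R$ be any convex function, and let $\Gamma=\{(x,y):y\in B_4,\ x\in\partial\psi(y)\}$. Assume that:*

*(a) $|x-y|\le E$ on $\Gamma$;*

*(b) there is a finite positive measure $\sigma$ concentrated on $\Gamma$ whose marginals $\sigma_1,\sigma_2$ satisfy*

$$\Big|\int\zeta\,d\sigma_i-\int\zeta\,dy\Big|\le E^m\operatorname{Lip}\zeta\quad\text{for all Lipschitz $\zeta$ supported in $B_2$.}$$

*Then there are $b\in\mathbb R^d$ and a symmetric matrix $A$, with $\det A=1$ and $|A-\mathrm{Id}|\le CE$, such that $|x-b-Ay|\le\rho E/4$ for all $(x,y)\in\Gamma$ with $y\in B_{8\rho}$.*

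*Proof.* Put $w=\psi-|y|^2/2$, so that $|\nabla w|\le E$ a.e. in $B_4$.

*Step 1: the displacement is nearly constant at scale $E$.* Fix $R\ge4$. We claim that, if $E$ is small enough depending on $R$ and $d$, then

$$|(x'-y')-(x-y)|\le E/R\quad\text{for }(x,y),(x',y')\in\Gamma,\ y\in B_{1/2},\ |y'-y|\le RE.$$

Otherwise, take counterexamples with $E\to0$. Center each at its pair $(x,y)$ and dilate by $1/E$. Thus $\psi$ is replaced by $z\mapsto E^{-2}(\psi(y+Ez)-\psi(y)-Ex\cdot z)$, and $\sigma$ by $E^{-d}$ times its image.

The new displacements are bounded by $2$, and the error in (b) becomes $E^{m-d-1}\operatorname{Lip}\zeta$. A subsequence converges to a convex function $\psi_\infty$ on $\mathbb R^d$ and to a measure on the graph of $\partial\psi_\infty$ whose two marginals are Lebesgue measure. The points lying in two different subdifferentials form a null set, so $|\partial\psi_\infty(U)|=|U|$ for Borel $U$.

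Hence $\psi_\infty$ is quadratic. Its displacement is bounded and $\nabla\psi_\infty(0)=0$, so $\nabla\psi_\infty$ is the identity. Local uniform convergence of the subdifferentials gives a contradiction.

*Step 2: a weak equation.* We show that, for smooth $\zeta$ supported in $B_1$,

$$\Big|\int\nabla\zeta\cdot\nabla w\,dy\Big|\le CE^2\int\sup_{B_{2E}(y)}|D^2\zeta|\,dy+CE^{d+3}\|\zeta\|_{C^2}.\tag{2.3}$$

By (b), $|\int(\zeta(x)-\zeta(y))\,d\sigma|\le2E^m\operatorname{Lip}\zeta$. Also by (b), $\sigma_2(B_E(y))\le CE^d$ for $y\in B_{3/2}$. Taylor's formula therefore bounds $|\int\nabla\zeta(y)\cdot(x-y)\,d\sigma|$ by the right side of (2.3).

It remains to pass from $\sigma$ to Lebesgue measure. Fix $i$, let $t=E^{d+3}$, and set

$$v^\pm(y)=\pm\big(\psi(y\pm te_i)-\psi(y)\big)/t.$$

These functions are bounded and $C/t$-Lipschitz on $B_3$. The $i$-th component of every subgradient at $y$ lies in $[v^-(y),v^+(y)]$.

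Let $\zeta_0\ge0$ be a fixed cutoff, equal to $1$ on $B_1$ and supported in $B_2$. Since $v^-=v^+(\cdot-te_i)$, we have $\int\zeta_0(v^+-v^-)\,dy\le Ct$. The same bound holds for $\sigma_2$, by (b) and $E^m/t=t$.

Now, in $\int\partial_i\zeta(y)(x_i-y_i)\,d\sigma$, replace successively $x_i$ by $v^+(y)$, then $\sigma_2$ by $dy$, then $v^+$ by $\partial_i\psi$. Each replacement costs at most $Ct\|\zeta\|_{C^2}$. This proves (2.3).

*Step 3: comparison of two averages.* Let $\phi_r$ be a smooth radial mollifier supported in $B_r$, and take $r=RE<1/2$. Let $P$ be the Newtonian potential with $\Delta P=\phi_r-\phi_{1/2}$. By the mean value property, $P$ is supported in $B_{1/2}$. By scaling, $|D^3P(y)|\le C(r+|y|)^{-d-1}$.

For $y\in B_{1/2}$ and $\zeta=\partial_iP(\cdot-y)$, integration by parts and (2.3) give

$$|\partial_iw*(\phi_r-\phi_{1/2})(y)|=\Big|\int\nabla\zeta\cdot\nabla w\Big|\le CE/R+CE^2.$$

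Put $H=w*\phi_{1/2}$. Together with Step 1, this yields

$$|x-y-\nabla H(y)|\le CE/R+CE^2\quad\text{for }(x,y)\in\Gamma,\ y\in B_{1/2}.$$

The derivatives of $H$ of orders one to three are $\mathcal O(E)$ on $B_{1/2}$. Taking $\zeta=\phi_{1/2}$ in (2.3) gives $\Delta H(0)=\mathcal O(E^2)$, so $\det(\mathrm{Id}+D^2H(0))=1+\mathcal O(E^2)$.

Let $b=\nabla H(0)$, and let $A$ be the positive multiple of $\mathrm{Id}+D^2H(0)$ with determinant $1$. For $y\in B_{8\rho}$ we get

$$|x-b-Ay|\le CE\,(\rho^2+1/R+E).$$

Choose $\rho$ small, then $R$ large, then $E_0$ small. □

### 2.3. Regularity down to the mesh size.

**Proposition 6** (Quadratic approximation). *There are constants $s\in(0,1)$, $h_0>0$ and $C$ such that, for $h\le h_0$, $y_0\in\mathbb R^d$ and $r\ge h$, some polynomial $Q$ of degree at most two satisfies*

$$\sup_{B_r(y_0)}|g^\star-Q|\le Cr^2\big(r^s+(h/r)^s\big).\tag{2.4}$$

*Proof.* Fix $x_0\in\partial\psi(y_0)$. Consider $b\in\mathbb R^d$ and a symmetric matrix $A$ with

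$$\det A=\nu(y_0)/\mu(x_0),\qquad(4K_0)^{-1}\mathrm{Id}\le A\le4K_0\,\mathrm{Id}.\tag{2.5}$$

Introduce the coordinates

$$\hat x=A^{-1/2}(x-b)/r,\qquad\hat y=A^{1/2}(y-y_0)/r,$$

and the convex function $\hat\psi(\hat y)=r^{-2}(\psi(y)-\psi(y_0)-b\cdot(y-y_0))$. Then $x\in\partial\psi(y)$ if and only if $\hat x\in\partial\hat\psi(\hat y)$, and the corresponding gap is $\hat D=D/r^2$. Call $(b,A)$ *$E$-flat at scale $r$* if $\hat\psi$ satisfies (a) of Lemma 5.

*Step 1: hypothesis (b).* Suppose that $(b,A)$ is $E$-flat at a scale $r\le1$, with $E\le E_0$ and $\hat h:=h/r<1/4$. We construct $\sigma$ satisfying (b) with the factor

$$C_1\big(r^\alpha+\hat h^{1/2}\big)\tag{2.6}$$

in place of $E^m$.

Let $\hat\pi$ be the image of the lifted plan, divided by $r^d\sqrt{\mu(x_0)\nu(y_0)}$. Flatness at $y_0$ gives $|b-x_0|\le Cr$. By (1.1), (1.3) and (2.5), the marginals of $\hat\pi$ satisfy the inequality in (b) with the factor $C(r^\alpha+\hat h)$. Moreover, $\hat\pi$ lives on a product of two lattices of spacing comparable to $\hat h$, and by (2.2) its entries are at most $C\hat h^de^{-\hat D/(\kappa\hat h^2)}$.

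Drop the hats on $x$ and $y$. The set $U=\{x\in B_2\text{ or }y\in B_2\}$ has $\hat\pi$-mass at most $C$. By (a) and convexity, every subgradient of $\hat\psi$ outside $B_3$ has radial component at least $5/2$. Hence $\hat\psi(y)\ge\frac52|y|-C$. Since $\hat\psi$ is bounded on $B_4$, we also have $\hat\psi^*(x)\ge3|x|-C$. On $U$, $x\cdot y\le2(|x|+|y|)$, and therefore

$$\hat D\ge\tfrac12(|x|+|y|)-C.$$

On $U\cap\{\hat D>\hat h\}$ it follows that $\hat D\ge\hat h(1+|x|+|y|)/C$. Summing over the lattices, this set has mass at most $Ce^{-1/(C\hat h)}\le C\hat h$.

For each remaining pair of $U$, let $(x',y')$ be the unique pair with $x'\in\partial\hat\psi(y')$ and $x'+y'=x+y$. Adding the inequalities

$$\hat\psi^*(x)\ge x\cdot y'-\hat\psi(y'),\qquad\hat\psi(y)\ge\hat\psi(y')+x'\cdot(y-y')$$

gives

$$|x-x'|^2=|y-y'|^2\le\hat D(x,y)\le\hat h.$$

One of $x',y'$ lies in $B_{5/2}$, so $y'\in B_3$ in both cases. Let $\sigma$ be the image of $\hat\pi$, restricted to $U\cap\{\hat D\le\hat h\}$, under $(x,y)\mapsto(x',y')$. It satisfies (b) with the factor (2.6).

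*Step 2: iteration.* Choose $s>0$ with $ms\le\min(\alpha,\frac12)$ and $\rho^s\ge\frac12$. For small constants $\eta_0$ and $r_0$, to be fixed in this order, set

$$E(r)=\eta_0\Big[\Big(\frac r{r_0}\Big)^s+\Big(\frac h{r_0r}\Big)^s\Big],\qquad h/r_0\le r\le r_0.$$

Then $E(r)\le2\eta_0$ and $E(\rho r)\ge E(r)/2$. The sum of $E(r_k)$ over the radii $r_k=\rho^kr_0$ in this range is at most $C\eta_0$, with $C$ independent of $r_0$. Furthermore,

$$E(r)^m\ge\eta_0^m\big(r_0^{-\alpha}r^\alpha+r_0^{-1/2}(h/r)^{1/2}\big),$$

which exceeds (2.6) when $r_0$ is small.

Start from $b_0=\nabla\psi_0(y_0)$ and from the positive multiple $A_0$ of $D^2\psi_0(y_0)$ with determinant $\nu(y_0)/\mu(x_0)$. By Theorem 1 and Lemma 4, the multiplier tends to $1$ as $h\to0$. The same results show that $(b_0,A_0)$ is $\eta_0$-flat at scale $r_0$, provided $r_0$ and then $h_0$ are small.

Suppose that $(b_k,A_k)$ is $E(r_k)$-flat at scale $r_k$. By Step 1, Lemma 5 applies and gives a pair $(\hat b,\hat A)$. Put

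$$b_{k+1}=b_k+r_kA_k^{1/2}\hat b,\qquad A_{k+1}=A_k^{1/2}\hat AA_k^{1/2}.$$

The determinant is unchanged. The norms $|A^{\pm1/2}\cdot|$ change by a factor at most $1+CE(r_k)\le2$. Hence the new pair is $E(r_k)/2$-flat, and so $E(r_{k+1})$-flat, at scale $r_{k+1}$. For small $\eta_0$, the product of all these factors is close to $1$. Thus (2.5) is preserved and the induction continues.

At every such scale, $|\nabla\psi(y)-b_k-A_k(y-y_0)|\le CE(r_k)r_k$ a.e. on $B_{r_k/C}(y_0)$. If $r\ge h$ is below a small constant, choose $r_k\ge Cr$ in the range and comparable to $r$, and integrate. This gives (2.4). For larger $r$, (2.4) holds with $Q$ constant, because $g^\star$ has bounded oscillation. □

## 3. OUT-SUMMATION FOR REGULAR POTENTIALS

**Definition 1** (Sweep). Given $g:X_N\to\mathbb R$, set

$$k_g(x,y)=e^{(f_g(x)+g(y)-c(x,y))/\varepsilon},\qquad p_g(x,y)=N\nu_N(y)\,(k_g(x,y)-\theta)_+,$$

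where $f_g(x)$ is the unique number for which $\sum_yp_g(x,y)=1$. Let $\pi_g(x,y)=\mu_N(x)p_g(x,y)$, and let $\nu_g$ be its second marginal. A *sweep* is the computation of $\pi_g$ and $\nu_g$ from $g$.

This is the Sinkhorn update of $f$, with the saturated entries summed out as in [Benamou and Martinet, 2020] and the saturation solved for at the same time. Note that $\pi_{g^\star}=\pi^\star$ and $\nu_{g^\star}=\nu_N$.

**Definition 2** (Regular potential). A function $g$ on $X_N$ is *$K$-regular* if there is a periodic $C^2$ function $\bar g$ such that

$$K^{-1}\mathrm{Id}\le\mathrm{Id}-D^2\bar g\le K\,\mathrm{Id},\qquad|g-\bar g|\le Kh^2\ \text{ on }X_N.$$

These functions form a convex set. In this section $K\ge K_0$ is fixed, and constants may depend on it.

### 3.1. Non-saturated domain localisation.

Let $y_x$ be a minimizer in the definition of $g^c(x)$. Put $D_g=c-g^c\oplus g$ and $z=z(x,y)=\operatorname{dist}(y,y_x)/h$.

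**Lemma 7** (Localisation). *Let $g$ be $K$-regular and $0\le\theta\le1$. Then $\operatorname{dist}(y_x,\bar Tx)\le Ch$, and*

$$C^{-1}e^{-Cz^2}\le k_g\le Ce^{-z^2/C},\qquad\langle D_g,\pi_g\rangle\le Ch^2.\tag{3.1}$$

*For $0<\theta\le\frac12$, a sweep costs at most $CN\log^{d/2}(1/\theta)$ operations.*

*Proof.* Some grid point lies within $\sqrt d\,h$ of $\bar Tx$. So $D_g$ differs by $\mathcal O(h^2)$ from the middle term of (1.2). Taking $y=y_x$ gives the first claim, and then

$$z^2/C-C\le D_g/\varepsilon\le Cz^2+C.$$

Write $k_g=u(x)e^{-D_g/\varepsilon}$. The row of $p_g$ sums to $1$ and $\sum_ye^{-D_g/\varepsilon}\le C$, so $u\ge1/C$. Its entry at $y_x$ is at most $1$, so

$$u\le1+e^\Lambda.\tag{3.2}$$

This proves (3.1).

All the values $g^c(x)$ and the minimizers $y_x$ are found in $\mathcal O(N)$ operations by the separable distance transform of [Felzenszwalb and Huttenlocher, 2012], using three periods of each grid line. By (3.1), only the $\mathcal O(\log^{d/2}(1/\theta))$ points with $z^2\le C\log(1/\theta)$ can be non-saturated. On this window, the equation for $u(x)$ is monotone and piecewise linear, with one breakpoint per point. Repeated median selection among the breakpoints solves it in linear time. □

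Since $\bar T$ is a bi-Lipschitz bijection, the map $x\mapsto y_x$ has bounded multiplicity, and every grid point lies within $Ch$ of some $y_x$. Telescoping along lattice paths gives, for $n\in\mathbb Z^d$,

$$h^d\sum_y\big(v(y+hn)-v(y)\big)^2\le C|n|^2h^2\|v\|^2.$$

Therefore, for each fixed $C'$ and with $C$ depending on $C'$,

$$\sum_{x,y}\mu_N(x)\,e^{-z^2/C'}\big(v(y)-v(y_x)\big)^2\le Ch^2\|v\|^2.\tag{3.3}$$

### 3.2. Uniform conditioning.

**Proposition 8** (Conditioning). *There is $\theta_0\in(0,\frac12]$ such that the following holds for $0\le\theta\le\theta_0$. For any two $K$-regular potentials $g,g'$, there is a symmetric bilinear form $\mathcal A$ with*

$$\langle v,\nu_g-\nu_{g'}\rangle=\mathcal A(g-g',v),\qquad C^{-1}\|v\|^2\le\mathcal A(v,v)\le C\|v\|^2\quad\text{for all }v.\tag{3.4}$$

*Moreover, $\|\pi_g-\pi_{g'}\|_1\le C\|g-g'\|/h$.*

*Proof.* We may assume $\|g-g'\|_\infty\le\varepsilon$. The general case follows by cutting the segment $[g,g']$ into equal short pieces, averaging the forms and adding the $\ell^1$ bounds.

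Monotonicity of the row equation gives $|f_g-f_{g'}|\le\varepsilon$. Hence $e^{-2}\le k_{g'}/k_g\le e^2$.

Let $w(x,y)$ be $N\nu_N(y)$ times the divided difference of $t\mapsto(e^t-\theta)_+$ between $\log k_g$ and $\log k_{g'}$. If the two values agree, use the right derivative. By (3.1), $0\le w\le Ce^{-z^2/C}$.

Choose a constant $R$ such that every grid edge has both ends within $Rh$ of some $y_x$. Then choose $\theta_0$ so small that $e^{-2}k_g>\theta_0$ whenever $z\le R$. This is possible by (3.1), and it gives $w\ge1/C$ for $z\le R$.

Let $\bar v(x)$ denote the mean of $v$ for the weights $w(x,\cdot)$. With $v_0=g-g'$, we have

$$p_g-p_{g'}=\varepsilon^{-1}w\,\big(v_0(y)+f_g(x)-f_{g'}(x)\big).$$

Each row sums to zero, so $f_{g'}-f_g=\bar v_0$. The identity in (3.4) thus holds with

$$\mathcal A(v,v')=\varepsilon^{-1}\sum_{x,y}\mu_N(x)\,w(x,y)\,(v(y)-\bar v(x))\,(v'(y)-\bar v'(x)).$$

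Replacing $\bar v(x)$ by $v(y_x)$ can only increase $\mathcal A(v,v)$. So (3.3) gives the upper bound.

For the lower bound, assign to each edge $(y,y')$ a point $x$ as above, and use

$$(v(y)-v(y'))^2\le2(v(y)-\bar v(x))^2+2(v(y')-\bar v(x))^2.$$

Each pair $(x,y)$ is used at most $2d$ times.

Finally, the Cauchy–Schwarz inequality gives $\|\pi_g-\pi_{g'}\|_1\le C(\mathcal A(v_0,v_0)/\varepsilon)^{1/2}$. □

**Lemma 9** (Effect of the mesh and of the capacity). *Let $0\le\theta\le\theta'\le\theta_0$, and assume that the corresponding solutions $g^\star_\theta$ and $g^\star_{\theta'}$ are $K$-regular. Then*

$$\|g^\star_\theta-g_0\|\le Ch,\qquad h^{-1}\|g^\star_\theta-g^\star_{\theta'}\|+\|\pi^\star_\theta-\pi^\star_{\theta'}\|_1\le C\sqrt{\theta'}.$$

*Proof.* We start with an observation, valid for either value of the parameter. Let $g$ be $K$-regular. Suppose that some $\tilde\pi\in\Pi(\mu_N,\nu_N)$ satisfies

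$$|\pi_g-\tilde\pi|\le t\,\mu_N(x)\,e^{-z^2/C}.$$

The rows of $\pi_g-\tilde\pi$ sum to zero. By (3.3) and Cauchy–Schwarz,

$$|\langle v,\nu_g-\nu_N\rangle|=\Big|\sum_{x,y}(\pi_g-\tilde\pi)\,(v(y)-v(y_x))\Big|\le Cth\|v\|.$$

Taking $v=g-g^\star$ in (3.4) gives $\|g-g^\star\|\le Cth$.

For the first estimate, glue $\gamma_0$ to the two $W_\infty$ couplings of (1.3). This produces

$$\pi_0\in\Pi(\mu_N,\nu_N)\quad\text{supported in }\{\operatorname{dist}(y,Tx)\le Ch\}.\tag{3.5}$$

Apply the observation with $g=g_0$, $\tilde\pi=\pi_0$ and $t=C$.

For the second, keep $g=g^\star_\theta$ and raise the parameter to $\theta'$. With $u(x)$ unchanged, each entry of $p_g$ decreases by at most

$$C\min(\theta',k_g)\le C\sqrt{\theta'}\,e^{-z^2/C}.$$

Now raise $u$ to the value $u'$ that restores the row sum. No entry decreases, and the entry at $y_x$, which is non-saturated, gains $N\nu_N(y_x)(u'-u)$. Hence $u'-u\le C\sqrt{\theta'}$.

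In total, each entry has changed by at most $C\sqrt{\theta'}e^{-z^2/C}$. Apply the observation for the parameter $\theta'$, with $\tilde\pi=\pi^\star_\theta$. This bounds the difference of the potentials. The last claim of Proposition 8 then bounds the difference of the plans. □

## 4. A CONTINUATION METHOD WITH LINEAR COMPLEXITY

### 4.1. A box of wavelet coefficients.

Fix a tensor product basis of compactly supported orthonormal wavelets of class $C^3$, with scaling function $\chi$ and $\int\chi=1$. Let $\xi_i$ be the periodized wavelets. Those of level $|i|=j\ge0$ are obtained by dilating by $2^j$ without changing the amplitude, so that $\|\xi_i\|_{L^2}^2=2^{-jd}$. Set

$$a_i(G)=2^{|i|d}\int_{\mathbb T^d}G\,\xi_i,\qquad|G|_*^2=\sum_i2^{(2-d)|i|}a_i(G)^2,\qquad Ig=\sum_{y\in h\mathbb Z^d}g(y)\,\chi\Big(\frac{\cdot-y}h\Big).$$

We use the following standard facts; see [Daubechies, 1992] and [Meyer, 1992].

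**(W1)** The map $I$ is a bijection from grid functions onto the span of $1$ and the $\xi_i$ with $|i|<J$. It satisfies $g(y)=\int Ig(y+ht)\chi(t)\,dt$ and $\int Ig\,Iv=h^d\sum gv$. Passing between $g$ and the coefficients of $Ig$ costs $\mathcal O(N)$ operations.

**(W2)** On $\mathbb R^d$, the map $I$ sends polynomials of degree at most two to such polynomials, and it preserves the gradient of affine functions. The wavelets are orthogonal to these polynomials.

**(W3)** For $k\le2$, $\|D^k\sum_{|i|=j}a_i\xi_i\|_\infty\le C2^{jk}\max|a_i|$.

**(W4)** $|G|_*$ is equivalent to $\|\nabla G\|_{L^2}$.

It follows that $|Ig|_*$ is equivalent to $\|g\|$, uniformly in $h$. Indeed, in the discrete Fourier variable $t\in[-\pi,\pi]^d$, the quadratic form $h^2\|\nabla Ig\|_{L^2}^2$ has the symbol

$$\sum_{n\in\mathbb Z^d}|t+2\pi n|^2\,|\hat\chi(t+2\pi n)|^2.$$

This is a nonnegative trigonometric polynomial vanishing at $0$, so it is at most $C|t|^2$. By orthonormality, it is at least $|t|^2$.

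From now on, potentials are taken modulo constants and identified with their coefficients $a_i=a_i(Ig)$. Let $s$ be as in Proposition 6. Given $M$, $j_0$, $\tau$ and reference values $a_i^\circ$, let $\mathcal K_J$ be the box

$$\begin{cases}|a_i-a_i^\circ|\le2\tau,&|i|<j_0,\\[2pt]|a_i|\le M4^{-j}\big(2^{-sj}+2^{-s(J-j)}\big),&j_0\le|i|=j<J.\end{cases}\tag{4.1}$$

**Lemma 10** (The box). *There are constants $M,j_0,\tau,K,J_0$ such that, for $J\ge J_0$ and $0\le\theta\le1$:*

*(i) $|a_i(Ig^\star)-a_i(g_0)|\le\tau/2$ for $|i|<j_0$;*

*(ii) if $|a_i^\circ-a_i(g_0)|\le\tau$ for $|i|<j_0$, then $g^\star\in\mathcal K_J$, and every element of $\mathcal K_J$ is $K$-regular.*

*Proof.* A coefficient of $Ig^\star$ of level $j<J$ involves only the values of $g^\star$ in a ball of radius $C2^{-j}$. By (W2), we may subtract the polynomial of Proposition 6 from these values. This gives the second inequality of (4.1) for all $j<J$, and fixes $M$. In the same way, Theorem 1 gives $|a_i(g_0)|\le C2^{-(2+\beta)|i|}$.

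For any fixed $j_0$ and $\tau$, Lemma 4 gives (i) when $J_0$ is large. Then $g^\star\in\mathcal K_J$.

Now take $J_0\ge2j_0$ and any $g\in\mathcal K_J$. Let $G=\sum_{|i|<J-j_0}a_i\xi_i$. Summing (W3) over the levels gives

$$\|D^2(G-g_0)\|_\infty\le C\big(\tau4^{j_0}+M2^{-sj_0}+2^{-\beta j_0}\big),\qquad\|Ig-G\|_\infty\le CM4^{j_0}h^2,$$

with $C$ independent of $j_0$ and $\tau$. Choose $j_0$, then $\tau$, so that the first bound is at most $1/(2K_0)$.

Let $\bar t=\int t\chi(t)\,dt$. By (W1) and Taylor's formula, $g(y)=G(y+h\bar t)+\mathcal O(h^2)$. So $g$ is $K$-regular, with $\bar g=G(\cdot+h\bar t)$ and a constant $K\ge K_0$. □

This fixes $K$ independently of $\theta$. Proposition 8 then fixes $\theta_0$.

### 4.2. The numerical procedure.

Let $C_2\ge1$ be a large constant. At all levels the algorithm uses the working parameter

$$\theta'=\max(\theta,\ \theta_0\delta^2/C_2).$$

Level $l$ has mesh $h_l=2^{-l}$, size $N_l=2^{ld}$ and temperature $\kappa h_l^2$. Its capacity is therefore $\lambda_l=\theta'N_l/(1+\theta'N_l)$. The step size $\omega$ and the number of repetitions $m_0$ are constants, fixed in Section 4.3.

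**(Step A)** *Coarsening.* For $J_0\le l<J$, form the marginals of level $l$ by adding the masses in each dyadic cell and placing the sum at its lower corner.

**(Step B)** *Reference values.* On the fixed grid of level $J_0$, run the ordinary Sinkhorn algorithm until the coefficients with $|i|<j_0$ are within $\tau/2$ of their limits. Call these values $a_i^\circ$. Set $l=J_0$ and start from the center of $\mathcal K_{J_0}$.

**(Step C)** *Out-summation and clipping.* Repeat the following $m_0$ times. Perform a sweep, form the defect $r=N_l(\nu_g-\nu_{N_l})$, and update

$$a_i\leftarrow\operatorname{clip}\big(a_i-\omega\,4^{-|i|}a_i(Ir)\big),\qquad|i|<l.\tag{4.2}$$

Here "clip" returns the nearest point of the interval prescribed by $\mathcal K_l$.

**(Step D)** *Continuation.* If $l<J$, append zero coefficients, clip to $\mathcal K_{l+1}$, increase $l$ and return to Step C. If $l=J$, perform $\mathcal O(\log(1/\delta))$ more updates, and return $g$ and $\pi=\pi_g$.

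### 4.3. Convergence and complexity.

*Proof of Theorem 2.*

*Preparation.* Step A costs $\mathcal O(N)$. It preserves the mass bounds in (1.3) and moves mass by at most $\sqrt d\,(h_l-h)$. So (1.3) holds at every level, with the same $\mu$, $\nu$ and $\Lambda$.

Step B costs $\mathcal O(1)$. Indeed, the grid is fixed, and Sinkhorn contracts the oscillation of the error by a factor that depends only on $\max c/\varepsilon$ [Franklin and Lorenz, 1989]. By Lemma 10 (i) with $\the\,=0$, that is, without capacity constraint, the reference values satisfy the hypothesis of Lemma 10 (ii).

Hence, at each level, all iterates are $K$-regular. So are the exact solutions, for every value of the parameter in $[0,\theta_0]$. Let $g_l^\star\in\mathcal K_l$ be the solution at level $l$ for $\theta'$.

*Contraction.* The defect $r$ has mean zero. By (W1),

$$\langle v,\nu_g-\nu_{N_l}\rangle=\sum_i2^{-|i|d}a_i(Ir)\,a_i(Iv).$$

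Thus the vector $(4^{-|i|}a_i(Ir))_i$ represents this linear form in the scalar product of $|\cdot|_*$. By Proposition 8, it equals $B(g-g_l^\star)$, where $B$ is self-adjoint with spectrum in $[C_3^{-1},C_3]$ for a constant $C_3$.

Take $\omega=1/C_3$. The unclipped update multiplies the error by at most $1-C_3^{-2}$. The scalar product is diagonal, so clipping is the metric projection on $\mathcal K_l$. It fixes $g_l^\star$ and cannot increase the error. Choose $m_0$ with $(1-C_3^{-2})^{m_0}\le1/4$.

*Passing between levels.* By (W2), $\|\nabla(Ig_0-g_0)\|_\infty\le Ch_l$ at level $l$. Lemma 9 then gives $|Ig_l^\star-g_0|_*\le Ch_l$. So the coefficient sequences of two consecutive solutions are at distance at most $Ch_l$.

Let $\mathcal E_l$ be the error after Step C at level $l$. We obtain

$$\mathcal E_{l+1}\le\tfrac14(\mathcal E_l+Ch_l).$$

Since $J_0$ is a constant, $\mathcal E_{J_0}\le Ch_{J_0}$. By induction, $\mathcal E_l\le Ch_l$ for all $l$. The last updates of Step D reduce the error to $\delta h/C_2$.

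Proposition 8, together with Lemma 9 if $\theta'\ne\theta$, now gives

$$h^{-1}\|g-g^\star\|+\|\pi-\pi^\star\|_1\le C\delta/\sqrt{C_2}.$$

This is at most $\delta$ for $C_2$ large.

*Cost.* We have $\log(1/\theta')\le CL$. By Lemma 7 and (W1), an update at level $l$ needs $CN_lL^{d/2}$ operations and memory. Since $\sum_lN_l\le2N$, assertion (i) follows.

*Convergence to $\gamma_0$.* Let $\pi_0$ be as in (3.5). We have $D_0-D_g=(g^c-f_0)\oplus(g-g_0)$, and the plans $\pi_g$ and $\pi_0$ have the same first marginal. Therefore

$$\langle D_0,\pi_g\rangle+\langle D_g,\pi_0\rangle=\langle D_g,\pi_g\rangle+\langle D_0,\pi_0\rangle+\langle g-g_0,\nu_g-\nu_N\rangle.\tag{4.3}$$

The first two terms on the right are $\mathcal O(h^2)$, by (3.1) and (3.5). By (3.4) and Lemma 9, the last term is at most $C\|g-g_0\|\,\|g-g_J^\star\|\le C\delta h^2$.

Since $D_g\ge0$, (1.2) gives $\int\operatorname{dist}(y,Tx)^2\,d\pi\le Ch^2$. As $T$ is Lipschitz and $W_\infty(\mu_N,\mu)\le\Lambda h$, we obtain $W_2(\pi,\gamma_0)\le Ch$. The same argument applies to $g^\star$ with the parameter $\theta$, for which the last term of (4.3) vanishes. This proves (ii).

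Finally, $S^x=\{y:k_{g^\star}(x,y)>\theta\}$. So (iii) follows from (3.1), after decreasing $\theta_0$ if necessary. □

*Proof of Corollary 3.* Run the algorithm with $\theta=\theta_0$, with $\kappa\le\frac12$ to be chosen, and with $\delta$ small depending on $\kappa$. Below, $C'$ denotes constants that do not depend on $\kappa$.

Let $\mathcal H=-\sum_{x,y}\pi_g\log p_g$. By (3.2), $p_g\le C'e^{-D_g/\varepsilon}$, so

$$\langle D_g,\pi_g\rangle\le\varepsilon\,(C'+\mathcal H).$$

By (1.2), $\sum_ye^{-D_0/h^2}\le C'$. Jensen's inequality then gives

$$\mathcal H\le C'+h^{-2}\langle D_0,\pi_g\rangle.$$

For small $\delta$, (4.3) gives $\langle D_0,\pi_g\rangle\le\langle D_g,\pi_g\rangle+C'h^2$. Since $\kappa\le\frac12$, these three bounds imply $\langle D_g,\pi_g\rangle\le C'\kappa h^2$. The same holds for $g^\star$.

The difference in the corollary is nonnegative by weak duality, and it is at most $\langle D_g,\pi^\star\rangle$. Write the identity (4.3) with $(D_{g^\star},g^\star,\pi^\star)$ in place of $(D_0,g_0,\pi_0)$. It gives

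$$\langle D_g,\pi^\star\rangle\le C'\kappa h^2+C\delta^2h^2.$$

Choose $\kappa$, then $\delta$. □

**Remark 2** (Non-periodic data). The optimal value for the Euclidean quadratic cost on a cube, with a cell-centered grid, can be computed to the same accuracy at the same cost. Reflect the densities evenly across the faces to obtain data on a torus. Folding back onto the cube is 1-Lipschitz, and reflecting a plan preserves its cost, so the two linear programs have the same value.

## 5. CONCLUSION

Out-summation, combined with the clipped update (4.2), solves the discrete problem in linear time in every dimension. Hölder continuity of the densities is enough, and the capacity $\lambda$ need not vanish. Lemma 9 explains why no logarithm of $N$ appears: the constraint changes the plan $\pi^\star$ by $\mathcal O(\sqrt\theta)$, whatever the size of the grid.

The result has limits. The parameters of the algorithm depend only on $(d,\alpha,\Lambda,\kappa)$, but Lemmas 4 and 5 use compactness and give no numerical values for them. We have not run experiments. The errors are measured in total variation, $H^1$ and $W_2$, not in the uniform norm. The theorem concerns the scaling (1.4) and the update (4.2), not the unmodified Sinkhorn iteration. Vanishing or discontinuous densities, and other costs, are not treated.

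## REFERENCES

[Altschuler et al., 2018] Altschuler, J., Bach, F., Rudi, A., and Weed, J. Approximating the quadratic transportation metric in near-linear time. arXiv:1810.10046.

[Benamou and Martinet, 2020] Benamou, J.-D. and Martinet, M. Capacity constrained entropic optimal transport, Sinkhorn saturated domain out-summation and vanishing temperature. Preprint.

[Berman, 2017] Berman, R. J. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. arXiv:1712.03082.

[Caffarelli, 1990] Caffarelli, L. A. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Annals of Mathematics*, 131.

[Carlier et al., 2023] Carlier, G., Pegon, P., and Tamanini, L. Convergence rate of general entropic optimal transport costs. *Calculus of Variations and Partial Differential Equations*, 62.

[Chen et al., 2022] Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. *FOCS 2022*.

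[Cordero-Erausquin, 1999] Cordero-Erausquin, D. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris, Série I*, 329.

[Cuturi, 2013] Cuturi, M. Sinkhorn distances: lightspeed computation of optimal transport. *Advances in Neural Information Processing Systems*, 26.

[Dahmen and Kunoth, 1992] Dahmen, W. and Kunoth, A. Multilevel preconditioning. *Numerische Mathematik*, 63.

[Daubechies, 1992] Daubechies, I. *Ten Lectures on Wavelets*. SIAM.

[Felzenszwalb and Huttenlocher, 2012] Felzenszwalb, P. F. and Huttenlocher, D. P. Distance transforms of sampled functions. *Theory of Computing*, 8.

[Figalli, 2017] Figalli, A. *The Monge–Ampère Equation and Its Applications*. European Mathematical Society.

[Goldman et al., 2021] Goldman, M., Huesmann, M., and Otto, F. Quantitative linearization results for the Monge–Ampère equation. *Communications on Pure and Applied Mathematics*, 74.

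[Goldman and Otto, 2020] Goldman, M. and Otto, F. A variational proof of partial regularity for optimal transportation maps. *Annales scientifiques de l'École normale supérieure*, 53.

[González-Sanz et al., 2026] González-Sanz, A., Gvalani, R. S., and Koch, L. Sharp local sparsity of regularized optimal transport. arXiv:2604.00843.

[González-Sanz and Nutz, 2026] González-Sanz, A. and Nutz, M. Geometry and convergence of quadratically regularized optimal transport I. arXiv:2609.20400.

[Gvalani and Koch, 2026] Gvalani, R. S. and Koch, L. Sparsity and uniform regularity for regularised optimal transport. arXiv:2601.05130.

[Hütter and Rigollet, 2021] Hütter, J.-C. and Rigollet, P. Minimax estimation of smooth optimal transport maps. *Annals of Statistics*, 49.

[Jacobs and Léger, 2020] Jacobs, M. and Léger, F. A fast approach to optimal transport: the back-and-forth method. *Numerische Mathematik*, 146.

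[Jaffard, 1992] Jaffard, S. Wavelet methods for fast resolution of elliptic problems. *SIAM Journal on Numerical Analysis*, 29.

[Meyer, 1992] Meyer, Y. *Wavelets and Operators*. Cambridge University Press.

[Oberman and Ruan, 2015] Oberman, A. M. and Ruan, Y. An efficient linear programming method for optimal transportation. arXiv:1509.03668.

[Schmitzer, 2016] Schmitzer, B. Stabilized sparse scaling algorithms for entropy regularized transport problems. arXiv:1610.06519.
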